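# Decidability and complexity of single-agent planning between conditional belief and safe belief

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersen, Bolander, van Ditmarsch and Jensen defined a bisimulation for plausibility models under which a single agent has only finitely many states over finitely many atoms. This makes single-agent planning decidable for their logics of conditional belief, degrees of belief and safe belief. We determine how far these logics can be extended before decidability is lost. We consider one agent, sequential plans, and action-priority update with preconditions and postconditions. For any finite set of additional modalities that finite automata can evaluate along the plausibility order, three conditions are equivalent: plan existence is decidable; the state space is finite up to equivalence; and no modality distinguishes identical-looking worlds inside a long periodic part of the order. The last condition is decidable. If the additional modalities are definable from knowledge and standard safe belief, plan existence is EXPSPACE-complete, 2EXPSPACE-complete or undecidable. We say exactly when each case holds, and all three occur.

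## 1 Introduction

A plausibility model orders the worlds that an agent considers possible. Belief revision copies and reorders these worlds, so models grow as a plan is executed. Andersen, Bolander, van Ditmarsch and Jensen [3] showed that much of this growth is invisible to conditional belief. For one agent, their bisimulation contraction retains only the most plausible occurrence of each valuation. They redefined safe belief and degrees of belief to respect this contraction, and observed that single-agent planning is then decidable. The standard safe belief of Baltag and Smets [6] and Demey [11] instead distinguishes infinitely many models over a single atom. We ask how much of the discarded information a planner can afford to keep.

List the worlds from most to least plausible, and consider the models
$$p\ \bar p,\qquad\quad p\ \bar p\ p,\qquad\quad p\ \bar p\ p\ \bar p\ \cdots\ p\ \bar p ,$$
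where $\bar p$ is a world at which $p$ is false. All of them contract to the first. Write $\blacksquare\varphi$ for standard safe belief: $\varphi$ holds at every world at least as plausible as the current one. Each modality in the following table distinguishes the first two models, so none is invariant under the bisimulation of [3]. We will show that their effects on planning are very different.

| Added modality | Definition | Plan existence |
|---|---|---|
| strong belief | $\widehat K\varphi\wedge K(\varphi\to\blacksquare\varphi)$ | EXPSPACE-complete |
| interval belief | $\blacksquare\varphi\wedge K(\neg\varphi\to\blacksquare(\varphi\to\blacksquare\varphi))$ | 2EXPSPACE-complete |
| standard safe belief | $\blacksquare\varphi$ | undecidable |

Strong belief in $p$ never distinguishes two $p$-worlds of one model. Interval belief is our name for safe belief when the counterexamples form an interval of the order. It distinguishes the two $p$-worlds of the second model, but not those of a long alternation. Standard safe belief picks out the first $p$-world of an alternation of any length.

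These differences account for every case. Theorem 1 shows that a modality definable by a finite automaton preserves decidability exactly when it is blind to position inside long repetitions. The difficult direction is the lower bound. A modality might work on just one periodic pattern, reveal nothing about where the pattern starts, and only distinguish two places within its period. Even this suffices to simulate a Turing machine. Consequently, for such modalities, a finite state space is necessary for decidability as well as sufficient. Theorem 2 shows that for modalities definable from knowledge and standard safe belief, the three rows of the table are the only possibilities.

**Overview of content.** Section 2 defines the models and languages. Section 3 defines planning and sets up the programs used in the lower bounds. Section 4 characterises decidability, and Section 5 proves the complexity trichotomy. Section 6 compares the results with earlier work.

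## 2 Plausibility models and logical language

**Definition 1 (Word, state).** Let $\Sigma$ be a finite set of *labels*. A *layer* is a non-empty subset of $\Sigma$. A *word* over $\Sigma$ is a finite sequence $M$ of layers, whose $i$th layer is written $M[i]$. Its *worlds* are the pairs $(i,c)$ with $c\in M[i]$. We put $(i,c)\le(j,c')$ iff $i\le j$, and smaller worlds are more plausible. Two worlds $(i,c)$ and $(j,c)$ are *twins* if $M[i]=M[j]$. A *state* over a finite set $P$ of atoms is a word over $2^P$ with a distinguished *actual* world.

States are the pointed single-agent models of [3], restricted to the epistemic class of the actual world, with equiplausible worlds of equal valuation merged. We write $c$ for the layer $\{c\}$. A *factor* of a word is a block of consecutive layers.

In a state, the largest autobisimulation of [3] relates exactly the worlds with equal labels. The *normal* plausibility order is therefore obtained by ranking each world according to the first layer in which its label occurs. The language $L^{CDS}$ of [3] has four kinds of modality, which we call *basic*:

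- $K\varphi$ holds if $\varphi$ holds at all worlds. Its dual is $\widehat K$.
- $B^\psi\varphi$ holds if $\varphi$ holds at all $\le$-minimal $\psi$-worlds.
- $B^n\varphi$ holds if $\varphi$ holds on the lowest $n+1$ levels of the normal order.
- $\Box\varphi$ holds at $w$ if $\varphi$ holds at all worlds at least as plausible as $w$ in the normal order.

Standard safe belief $\blacksquare$ is defined like $\Box$, but with $\le$. Its dual is $\blacklozenge$.

**Lemma 1.** *Apply a basic modality to given sets of worlds. The result is the same at equally labelled worlds. It is unchanged at the surviving worlds if we delete some worlds, provided that each deleted world has an at least as plausible survivor with the same label and in the same given sets.*

*Proof.* The first assertion is immediate. Such a deletion preserves the first occurrence of each label and the first layer meeting each given set. Any deleted counterexample to the modality can thus be replaced by its survivor. ∎

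**Definition 2 (Attitude).** Let $\Gamma=\{0,1\}^k$. A *$k$-ary attitude* $\alpha$ assigns a truth value to each world of each word over $\Gamma$. It *separates* two worlds of a word if it gives them different values.

The attitude is *regular* if there is a morphism $\eta$ from words over $\Gamma$ to a finite monoid with the following property. In any word $XLY$, with $L$ a layer, the value at the world labelled $c$ in $L$ depends only on $(\eta(X),L,c,\eta(Y))$.

**Definition 3 (Language).** For a set $\mathcal A$ of attitudes, $L[\mathcal A]$ extends $L^{CDS}$ by formulas $\alpha(\varphi_1,\dots,\varphi_k)$ for $\alpha\in\mathcal A$, with arbitrary nesting. To evaluate such a formula at $w$, relabel every world by the tuple of truth values of $\varphi_1,\dots,\varphi_k$, and take the value of $\alpha$ at the image of $w$.

By Büchi's theorem [9], the regular attitudes are those definable in monadic second-order logic on the sequence of layers. They include everything definable in the modal logic of $\le$, $<$, equiplausibility and their converses. In particular they include $\blacksquare$ and the standard degrees of belief, which inspect the first $n+1$ layers.

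## 3 Planning

We use the action-priority update of [6], with postconditions as in [4].

**Definition 4 (Action).** An *action* $E$ over $P$ is a sequence $E_1,\dots,E_r$ of non-empty finite sets of events, called *levels*, with a distinguished actual event. Each event $e$ has a precondition $\mathrm{pre}(e)\in L[\mathcal A]$ and a postcondition $\mathrm{post}(e):P\to L[\mathcal A]$, with atoms from $P$. The action is *applicable* in a state $M$ if the actual world satisfies the precondition of the actual event.

In that case $M\otimes E=M_1\cdots M_r$. Here $M_j$ arises from $M$ by replacing each world $w$, within its layer, by the valuations
$$\{p\in P\mid M,w\models\mathrm{post}(e)(p)\}\qquad(e\in E_j,\ \ M,w\models\mathrm{pre}(e)),$$
and dropping empty layers. The new actual world comes from the actual world and the actual event.

**Definition 5 (Plan existence).** An instance of $\mathrm{Plan}(\mathcal A)$ consists of a finite set $P$, together with a state, a finite set of actions and a goal formula over $P$. It asks whether some sequence of successively applicable actions makes the goal true at the actual world.

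Two states over $P$ are *dynamically equivalent* if the same sequences of actions over $P$ are applicable to them, and the results always satisfy the same formulas. We say that $L[\mathcal A]$ has a *finite state space* if this equivalence has finitely many classes for every finite $P$.

A step of a *queue machine* removes the first symbol of its queue. Depending on that symbol and the control state, it then appends a fixed string and changes state. A queue machine can simulate a Turing machine by rotating a tape padded with blanks (compare the Post systems in [16]). We fix one whose halting problem is undecidable on inputs from which the queue always holds at least two symbols between steps.

The next proposition shows the mechanism of our lower bounds in its simplest form.

**Proposition 1.** *$\mathrm{Plan}(\{\blacksquare\})$ is undecidable, even for a fixed goal and fixed actions whose postconditions change no atom.*

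*Proof.* Take one atom for each control state and each queue symbol, and two atoms $\mathsf{sep}$ and $\mathsf{end}$. Each world satisfies exactly one atom. Let $R$ list all atoms except $\mathsf{end}$, one per layer. Code control state $q$ and queue $a_0\cdots a_{s-1}$ by
$$q\ a_0\ \mathsf{sep}\ a_1\ \mathsf{sep}\cdots a_{s-1}\ \mathsf{sep}\ \mathsf{end}\ R,$$
with the $\mathsf{end}$-world actual. The formula $\mathit{front}=\blacksquare\neg\mathsf{sep}$ defines the first two worlds. The formula $\mathit{rest}=\blacklozenge(\neg\mathsf{sep}\wedge\blacklozenge\mathsf{sep})$ defines all but the first three. The formula $\mathit{res}=\blacklozenge\mathsf{end}$ defines the factor $\mathsf{end}\,R$.

For a step that reads $a$ in state $q$, appends $b_1\cdots b_r$ and enters $q'$, use an action with one event per level. The preconditions are, in order,
$$\mathit{res}\wedge q',\quad \mathit{rest}\wedge\neg\mathit{res},\quad \mathit{res}\wedge b_1,\quad \mathit{res}\wedge\mathsf{sep},\quad\dots,\quad \mathit{res}\wedge b_r,\quad \mathit{res}\wedge\mathsf{sep},$$
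followed by $\mathit{res}\wedge\widehat K(\mathit{front}\wedge q)\wedge\widehat K(\mathit{front}\wedge a)$ for the actual event. This action is applicable exactly when the step is, and it produces the code of the next configuration. The goal is $\widehat K(\mathit{front}\wedge q_{\rm halt})$. ∎

For arbitrary attitudes we need a small programming language.

**Definition 6 (String program).** A *string program* for an attitude $\alpha$ is a deterministic program with finite control and one variable $u$. The variable holds a string over a finite alphabet $\Delta$, and every letter includes an *answer bit*. There are three kinds of instruction.

- *Rewrite.* Set $u:=v_0\,g_1(u)\,v_1\cdots g_r(u)\,v_r$, for given strings $v_i$ and maps $g_i:\Delta\to\Delta\cup\{\varepsilon\}$ applied letter by letter.
- *Test.* Branch on whether $u$ contains a letter from a given set.
- *Query.* Given are words $X',Y'$ over $\Gamma$, not both empty, and for each letter $\delta$ a layer $L_\delta$ and a label $c_\delta\in L_\delta$. Evaluate $\alpha$ on $X'L_{u_1}\cdots L_{u_s}Y'$, where $u=u_1\cdots u_s$. Set the answer bit of each $u_i$ to the value at the world labelled $c_{u_i}$ in its layer.

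Letters may be bit vectors, and the control may include binary counters of fixed length. Instructions are then specified by Boolean formulas in these bits.

**Lemma 2.** *From a string program for $\alpha$ one can compute, in polynomial time, actions of $L[\{\alpha\}]$ and a goal such that the program halts on $u$ iff the goal is reachable from a state coding $u$. Without queries, $K$ is the only modality used.*

*Proof.* A configuration is coded by singleton layers: first a *control world*, and then one world for each letter of $u$. The control world is actual, stores the control state, and is the only world satisfying the atom $\mathsf{ctl}$. Any world can read a control bit $q$ as $\widehat K(\mathsf{ctl}\wedge q)$. The actual event of each action applies only to the control world, and checks and updates the control state. All other events make $\mathsf{ctl}$ false.

A rewrite uses singleton levels, with the actual event first. Each letter of a $v_i$ is produced by an event with precondition $\mathsf{ctl}$. Each $g_i(u)$ is produced by an event that applies to the letter worlds not erased by $g_i$. A test uses two actions that keep $u$. Their actual events require, respectively, $\widehat K(\neg\mathsf{ctl}\wedge\chi)$ and its negation, where $\chi$ defines the tested set.

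A query uses two actions in succession, and atoms $p_1,\dots,p_k$ to hold a label from $\Gamma$. The first action has one level for each layer of $X'$ and $Y'$, whose events produce that layer from the control world. One of these events is the actual event. Between the levels for $X'$ and those for $Y'$ is a level with one event for each $c\in\Gamma$. This event applies to the letters $\delta$ with $c\in L_\delta$, retains $\delta$, writes the label $c$, and marks the world iff $c=c_\delta$.

Relabelling the resulting state by $p_1,\dots,p_k$ gives exactly the queried word. The second action lists the control world and then the marked worlds. It assigns $\alpha(p_1,\dots,p_k)$ to their answer bits and clears the auxiliary atoms. ∎

## 4 Characterisation of decidability

**Definition 7 (Blind attitude).** An attitude is *blind* (to repetition) if, for all words $X,Z,Y$ and all sufficiently large $n$, it separates no twins inside the factor $Z^n$ of $XZ^nY$.

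**Example 1.** Strong belief and the standard degrees of belief have the same value at all worlds of a word, so they are blind. Standard safe belief is not blind, as $(p\,\bar p)^n$ shows. Neither is the attitude "the current layer has even rank".

Let $\alpha$ be regular with morphism $\eta$, and let $\eta(Z)$ be idempotent. For $n\ge2$, the value at a world of $Z^n$ in $XZ^nY$ depends only on its place in $Z$ and on whether its copy of $Z$ is the first, an inner one, or the last. For fixed $X$ and $Y$, each world of $Z$ thus has a *first*, an *inner* and a *last value*, independent of $n$.

**Lemma 3.** *A regular attitude is blind iff it separates no twins inside the factor $Z^3$ of any word $XZ^3Y$ with $\eta(Z)$ idempotent. This is decidable from $\eta$ and the table of values of the attitude.*

*Proof.* By the preceding observation, a separation in $Z^3$ persists in $Z^n$ for all $n\ge3$.

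Conversely, assume the condition and take any $X,Z,Y$. Choose $r\ge1$ with $\eta(Z^r)$ idempotent, and let $n\ge3r$. Any two consecutive copies of $Z$ lie in a factor $(Z^r)^3$ of $Z^n$. So twins in equal or consecutive copies are not separated. Every world of $Z^n$ has a twin in each copy, so no twins in $Z^n$ are separated.

In a counterexample to the condition, removing the layers of the two twins cuts $Z$ into at most three pieces. These pieces, $X$ and $Y$ can be replaced by shortest words with the same images under $\eta$. Their lengths are then bounded by the size of the monoid, so a finite search suffices. ∎

### 4.1 Blind attitudes give a finite state space

**Lemma 4.** *Let $\alpha$ be regular and blind, and let $\eta(Z_1)=\eta(Z_2)=\eta(Z_3)$ be idempotent. In $XZ_1Z_2Z_3Y$, the attitude separates no twins inside $Z_1Z_2Z_3$. Deleting $Z_2$ does not change its value at any remaining world.*

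*Proof.* Put $Z=Z_1Z_2Z_3$ and compare $XZY$ with $XZ^3Y$. A world of $Z_1Z_2$ has the same value as its counterpart in the first copy of $Z$, since the images of the prefix and suffix agree. Likewise, a world of $Z_3$ has the same value as its counterpart in the last copy. Now apply Lemma 3. Finally, deleting $Z_2$ changes neither the prefix image nor the suffix image of any remaining layer. ∎

**Proposition 2.** *If $\mathcal A$ is a finite set of blind regular attitudes, then $L[\mathcal A]$ has a finite state space and $\mathrm{Plan}(\mathcal A)$ is decidable.*

*Proof.* Fix $P$. A *substitution* sends each layer to a layer or to the empty word, and acts on words layer by layer. For a word $U$ over $2^P$, let $H(U)$ consist of the set of layers occurring in $U$ and all values $\eta_\alpha(g(U))$. Here $\alpha$ ranges over $\mathcal A$, and $g$ over the finitely many substitutions into the alphabet of $\alpha$. Then $H$ is a morphism into a finite monoid, computable from $P$.

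Call $(Z_1,Z_2,Z_3)$ *homogeneous* if
$$H(Z_1)=H(Z_2)=H(Z_3)=H(Z_1Z_1).$$
Substitutions compose, so $H(U)=H(V)$ implies $H(g(U))=H(g(V))$ for every substitution $g$ on words over $2^P$. Hence substitutions preserve homogeneity. Write $M\to M'$ if
$$M=XZ_1Z_2Z_3Y,\qquad M'=XZ_1Z_3Y,$$
where the triple is homogeneous and the actual world lies in $X$ or $Y$.

*Claim 1.* Every formula agrees on twins inside $Z_1Z_2Z_3$, and has the same value at each world of $M'$ as it has in $M$.

*Proof of Claim 1.* We use induction on the formula. Atoms and Boolean connectives are immediate. Every world of $Z_2$ has a twin in $Z_1$, so the case of a basic modality follows from the induction hypothesis and Lemma 1.

Consider $\alpha(\varphi_1,\dots,\varphi_k)$. By the induction hypothesis, relabelling by the $\varphi_i$ acts on $Z_1Z_2Z_3$ as a substitution $g$, and sends twins there to twins. Also, the relabelled $M'$ is the relabelled $M$ with $g(Z_2)$ deleted. The three values $\eta_\alpha(g(Z_i))$ are equal and idempotent, so Lemma 4 applies.

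*Claim 2.* The same actions $E$ are applicable in $M$ and $M'$, and $M\otimes E\to^*M'\otimes E$.

*Proof of Claim 2.* Apply Claim 1 to all preconditions and postconditions. Applicability agrees, and each level $E_j$ acts on $Z_1Z_2Z_3$ as a substitution $g_j$. Thus
$$M_j=X_j\,g_j(Z_1)g_j(Z_2)g_j(Z_3)\,Y_j,\qquad M'_j=X_j\,g_j(Z_1)g_j(Z_3)\,Y_j .$$
The actual world lies in some $X_j$ or $Y_j$. One deletion for each level proves the claim.

By the two claims, $M\to M'$ implies that $M$ and $M'$ are dynamically equivalent.

Now colour each pair of cut points of a word by the $H$-value of the factor between them. By Ramsey's theorem there is a computable $N$ such that every word with at least $N$ layers has four cut points whose pairs all have one colour. These delimit a homogeneous triple of non-empty factors. So every state reduces effectively to one with fewer than $N$ layers on either side of the actual layer. There are finitely many such states, and searching through them decides plan existence. ∎

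### 4.2 All other regular attitudes simulate a queue

**Proposition 3.** *If $\mathcal A$ contains a regular attitude $\alpha$ that is not blind, then $\mathrm{Plan}(\mathcal A)$ is undecidable, even for fixed atoms, actions and goal. Moreover, $L[\mathcal A]$ does not have a finite state space.*

*Proof.* Take a counterexample $X,Z,Y$ from Lemma 3, and write $Z=Z[0]\cdots Z[\ell-1]$. Either some world of $Z$ has a first or last value different from its inner value, or two twins in $Z$ have different inner values. In both cases we implement a queue by a string program.

**Case 1: the first or last value of a world $(i,c)$ differs from its inner value.** The instructions of string programs are closed under mirror image, so we may assume that the first value differs.

Store the queue $a_0\cdots a_{s-1}$ as the string of letters $(a_t,\,t\bmod\ell)$, and keep $s\bmod\ell$ in the control. Appending a symbol is a rewrite.

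To remove a symbol, make a query that sends $(a,r)$ to the layer $Z[(i+r)\bmod\ell]$, with label $c$ when $r=0$. Use
$$X'=XZ[0]\cdots Z[i-1],\qquad Y'=Z[(i+s)\bmod\ell]\cdots Z[\ell-1]\,ZY .$$
The queried word is $XZ^nY$ for some $n\ge2$. Among the letters with $r=0$, the head of the queue receives the first value and all others receive the inner value. Tests now read the head. A rewrite erases it and decreases all residues by one.

**Case 2: twins $(i,c)$ and $(j,c)$ have different inner values.** Let $L=Z[i]=Z[j]$. Write the cyclic rotation of $Z$ that starts at position $i$ as
$$V=L\,G_0\,L\,G_1,$$
where the second displayed $L$ is position $j$. Let $m_b$ be the length of $G_b$. Exchanging $i$ and $j$ if necessary, assume $m:=m_0\ge m_1$. Put
$$X'=XZ\,Z[0]\cdots Z[i-1],\qquad Y'=Z[i]\cdots Z[\ell-1]\,ZY .$$
Then $X'V^nY'=XZ^{n+3}Y$, and $V^n$ lies within the inner copies of $Z$. So $\alpha$ takes alternating values at the $c$-worlds of the displayed layers $L$.

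We first explain the idea when $m=0$. A query then tells each letter of a string of even length whether its position is odd or even. Store the queue $a_0a_1a_2$ as the ruler sequence
$$\circ\ a_0\ a_1\ a_0\ a_2\ a_0\ a_1\ a_0 .$$
Deleting every second letter removes $a_0$ from the queue. Doubling the string, and replacing the second $\circ$ by $a_3$, appends $a_3$.

When $m>0$, the query needs filler letters to play the roles of $G_0$ and $G_1$. A rewrite cannot insert fresh fillers between existing letters. We therefore recycle discarded letters as fillers, and let each remember enough of its position to serve for a bounded number of rounds.

*The code.* For a bit string $y$, let $y|_r$ be its prefix of length $\min(r,|y|)$. Let the queue be $a_0\cdots a_{s-1}$, with $s\ge1$. Read each $t\in\{0,1\}^s$ as a number, least significant bit first. Its *main letter* is
$$x_t=\begin{cases}\circ&\text{if }t=0^s,\\ (a_\nu,\ y|_m)&\text{if }t=0^\nu1y.\end{cases}$$
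If $t$ starts with the bit $b$, its block of *fillers* is
$$F_t=f(t,m_b)\cdots f(t,2)\,f(t,1),\qquad\text{where }f(t,e)=[\,e,\ t|_{m-e+1}\,].$$
The code of the queue is the concatenation of the strings $x_tF_t$ in increasing order of $t$. Stored bit strings have length at most $m$, so the alphabet is finite and independent of $s$.

*Appending $a$.* The new indices are all strings $t0$, followed by all strings $t1$. Let $g_b$ append the bit $b$ to any stored string that is shorter than its permitted length. That length is $m$ in a main letter and $m-e+1$ in a filler $[e,y]$. Put $g_0(\circ)=\circ$ and $g_1(\circ)=(a,\varepsilon)$. Then $g_b(x_tF_t)=x_{tb}F_{tb}$, where the right side refers to the extended queue. So the new code is $g_0(u)g_1(u)$.

*Removing $a_0$, when $s\ge2$.* Each filler $f(t,e)$ displays $e$ and the first bit $b$ of $t$. Make a query with $X'$ and $Y'$ that sends this filler to the $e$th layer of $G_b$ counted from the right. It sends every main letter to $L$, with label $c$. The queried word is $X'V^{2^{s-1}}Y'$, so each $x_t$ learns the first bit of $t$. The main letters with first bit $1$ all carry $a_0$, which tests can now read.

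The code consists of the factors $x_{0t}F_{0t}\,x_{1t}F_{1t}$, for $t\in\{0,1\}^{s-1}$ in increasing order. Apply the following letter-by-letter rewrite.

1. Keep $x_{0t}$. It is the main letter with index $t$ for the queue $a_1\cdots a_{s-1}$.
2. Change each filler $[e,0y]$ of $F_{0t}$ to $[e+1,y]$. Here $y=t|_{m-e}$.
3. Change $x_{1t}=(a_0,t|_m)$ to $[1,t|_m]$.
4. Erase the fillers of $F_{1t}$, which are those whose stored string starts with $1$.

Since $F_{0t}$ has length $m$, the kept main letter is now followed by the letters $[e,t|_{m-e+1}]$ for $e=m+1,\dots,1$. As $t$ is non-empty, the stored string is empty only for $e=m+1$. A second rewrite erases a filler $[e,y]$ if $y$ is empty, or if $y$ starts with $b$ and $e>m_b$. This leaves exactly $F_t$. We have obtained the code of $a_1\cdots a_{s-1}$.

In both cases a fixed string program simulates our fixed queue machine, and the code of the input is computable. Lemma 2 gives undecidability with fixed atoms, actions and goal.

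Suppose there were only finitely many classes of dynamically equivalent states over these atoms. A shortest plan never visits a class twice, so a constant would bound the length of all shortest plans. The problem would then be decidable, a contradiction. ∎

**Theorem 1 (Characterisation of decidability).** *For a finite set $\mathcal A$ of regular attitudes, the following are equivalent:*

1. *the single-agent problem $\mathrm{Plan}(\mathcal A)$ is decidable;*
2. *$L[\mathcal A]$ has a finite state space;*
3. *every attitude in $\mathcal A$ is blind.*

*Whether these conditions hold is decidable from the morphisms and tables defining $\mathcal A$.*

*Proof.* Combine Propositions 2 and 3 with Lemma 3. ∎

## 5 Complexity

Call an attitude *safe-definable* if it is given by a formula $\theta(p_1,\dots,p_k)$ whose only modalities are $K$ and $\blacksquare$. In this section $\mathcal A$ is a fixed finite set of such attitudes, and $d\ge1$ bounds the modal depth of their definitions.

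**Definition 8 (Splitting).** An attitude *splits* if it separates two equally labelled worlds of some word.

An attitude thus splits iff it can distinguish two worlds of one model that are bisimilar in the sense of [3]. An attitude that does not split is blind.

**Example 2.** Interval belief splits: in $p\,\bar p\,p$ it holds at the first world and fails at the third. It is also blind. Its second conjunct forbids worlds $w_1\le w_2\le w_3$ at which $p$ is false, true and false. If $Z$ contains both labels, such worlds exist in $Z^3$, so interval belief fails throughout $XZ^nY$ for $n\ge3$. If $Z$ contains only one label, then $\blacksquare p$ is constant on $Z^n$.

A *label substitution* replaces each label, within its layer, by a given possibly empty set of labels, and drops empty layers.

Formulas of $L[\mathcal A]$ can be evaluated, and updates computed, in polynomial time. For the upper bounds it therefore suffices to reduce each state, in polynomial time, to a dynamically equivalent state of exponential or doubly exponential size. We then guess a plan one action at a time and apply Savitch's theorem.

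### 5.1 Attitudes that do not split

**Proposition 4.** *If no attitude in $\mathcal A$ splits, then $\mathrm{Plan}(\mathcal A)$ is EXPSPACE-complete. There are $2^{2^{\Theta(n)}}$ classes of dynamically equivalent states over $n$ atoms.*

*Proof.* Let $\tau_0(w)$ be the label of $w$, and let
$$\tau_{j+1}(w)=\bigl(\tau_0(w),\{\tau_j(v)\mid v\le w\}\bigr).$$
Let $\mathrm{Tp}_j(U)$ be the set of types $\tau_j(w)$ realised in $U$. Each $\tau_{j+1}(w)$ determines $\tau_j(w)$. By induction on its defining formula, the value of $\alpha\in\mathcal A$ at $w$ is determined by $\tau_d(w)$ and $\mathrm{Tp}_d(U)$.

Two further facts follow by induction on $j\le d$. If a label substitution produces a world labelled $c$ from $w$, its type $\tau_j$ is determined by $c$ and $\tau_j(w)$. In a concatenation $UV$, the worlds of $U$ keep their types, and the type $\tau_j$ of a world of $V$ is determined by its type in $V$ and by $\mathrm{Tp}_d(U)$. So equality of $\mathrm{Tp}_d$ is preserved by label substitutions and concatenation.

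Write $M\approx M'$ if $\mathrm{Tp}_d(M)=\mathrm{Tp}_d(M')$ and the actual worlds have the same label.

*Claim.* If $M\approx M'$, the value of each formula depends only on the label of a world, in the same way in both states.

*Proof of the claim.* We use induction on the formula. When its arguments depend only on labels, a basic modality depends only on which labels occur and on the order of their first occurrences. Both are determined by $\mathrm{Tp}_1$. For $\alpha\in\mathcal A$, both states are relabelled by the same label substitution, so the resulting words have equal $\mathrm{Tp}_d$. Each world of one therefore has a world of the other with the same label and the same value of $\alpha$. Since $\alpha$ does not split, the claim follows.

By the claim, each level of an action acts on $M$ and $M'$ as the same label substitution. Hence actions preserve $\approx$, and $\approx$ implies dynamic equivalence.

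In a word with $m$ labels, the sets $\{\tau_j(v)\mid v\le w\}$ form a chain of non-empty subsets of $\mathrm{Tp}_j$. Thus $|\mathrm{Tp}_{j+1}|\le m|\mathrm{Tp}_j|$, and $|\mathrm{Tp}_d|\le m^{d+1}$. Keep the actual world and one most plausible world of each type $\tau_d$. By induction on $j\le d$, the survivors keep their types $\tau_j$. So every state over $n$ atoms reduces to one with at most $2^{n(d+1)}+1$ worlds. This gives both upper bounds.

For hardness, represent a Turing machine tape of length $2^n$ by letters (address, symbol), and keep the head position in a counter. A loop of rewrites creates the tape. Each step of the machine takes a constant number of tests and rewrites, and the program halts iff the machine accepts. Lemma 2 gives EXPSPACE-hardness. Finally, $K$ alone distinguishes all $2^{2^n}-1$ non-empty sets of valuations. ∎

### 5.2 Attitudes that split

Call a word $Z$ *rich* if $Z=Z_1\cdots Z_{d+1}$, where all the $Z_i$ contain the same set of labels.

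**Lemma 5.** *Let $\alpha\in\mathcal A$.*

1. *Insert any number of layers $\{c\}$ directly after a layer containing a world $w$ labelled $c$. Then the old worlds keep their values of $\alpha$, and the new worlds receive the value of $w$.*
2. *Consider $XZTY$, where $Z$ is rich and every label of $T$ occurs in $Z$. Then $\alpha$ agrees on equally labelled worlds of $Z_{d+1}T$, and deleting $T$ does not change its value elsewhere.*
3. *If, in addition, $\alpha$ is blind, it agrees on all equally labelled worlds of $ZT$.*

*Proof.* (1) Sending the new worlds to $w$ and fixing the others is a surjective bounded morphism for $K$ and $\blacksquare$.

(2) We show by induction that a formula in $K$ and $\blacksquare$ of depth at most $j\le d$ agrees on equally labelled worlds of $Z_{j+1}\cdots Z_{d+1}T$. Only $\blacksquare\psi$ needs an argument. By the induction hypothesis, if $\psi$ fails somewhere in $Z_j\cdots Z_{d+1}T$, it fails in $Z_j$. So at every world of $Z_{j+1}\cdots Z_{d+1}T$, the formula $\blacksquare\psi$ holds iff $\psi$ holds throughout $XZ_1\cdots Z_j$.

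Each world of $T$ thus has a more plausible world in $Z_{d+1}$ satisfying the same formulas of depth at most $d$. That world can replace it as a counterexample to $K\psi$ or $\blacksquare\psi$. A second induction on formulas now shows that deleting $T$ changes no value.

(3) Suppose not. By (2), some world $w$ of $Z$, labelled $c$, is separated in $XZY$ from the $c$-worlds of $Z_{d+1}$. Insert a layer $\{c\}$ after the layer of $w$, obtaining a rich word $Z'$. For $n\ge2$, apply (1), and then (2) with tail $(Z')^{n-1}$. In $X(Z')^nY$, the inserted world has the value of $w$ in the first copy and the opposite value in the second. These two worlds are twins, contradicting blindness. ∎

**Proposition 5.** *If every attitude in $\mathcal A$ is blind, then $\mathrm{Plan}(\mathcal A)$ is in 2EXPSPACE. There are at most $2^{2^{2^{O(n)}}}$ classes of dynamically equivalent states over $n$ atoms.*

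*Proof.* Use the reduction $XZTY\to XZY$, where $Z$ is rich, every label of $T$ occurs in $Z$, and the actual world lies in $X$ or $Y$.

As in Claim 1 of Proposition 2, every formula agrees on equally labelled worlds of $ZT$ and keeps its value when $T$ is deleted. For basic modalities this follows from Lemma 1. For $\alpha\in\mathcal A$, the induction hypothesis makes the relabelling a label substitution on $ZT$. Label substitutions preserve richness and the inclusion of label sets, so Lemma 5 applies.

Each level of an action therefore acts on $ZT$ as a label substitution. As in Claim 2, the two updated states are related by one reduction for each level. So the reduction preserves dynamic equivalence.

We show by induction on $m$ that a word with $m$ labels, and no such factor $ZT$ with $T$ non-empty, has fewer than $(d+2)^m$ layers. This is clear for $m=0$. Otherwise, cut the word from the left into shortest factors containing all $m$ labels, leaving a remainder that misses a label. Each factor without its last layer also misses a label. So every piece has at most $(d+2)^{m-1}$ layers. Nothing can follow $d+1$ complete factors, so there are at most $d+1$ non-empty pieces. The bound follows.

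Hence every state over $n$ atoms reduces to one with at most $2(d+2)^{2^n}$ layers. This gives both assertions. ∎

**Proposition 6.** *If some $\alpha\in\mathcal A$ splits, then $\mathrm{Plan}(\mathcal A)$ is 2EXPSPACE-hard. There are at least $2^{2^{2^{\Omega(n)}}}$ classes of dynamically equivalent states over $n$ atoms.*

*Proof.* Let $\alpha$ separate $(i,c)$ and $(j,c)$ in a word $U$, with $i<j$. Write $U=X'SY'$, where $X'$ ends with layer $i$ and $S$ ends with layer $j$. By Lemma 5(1), in any word $X'c^{\,r}Sc^{\,r'}Y'$ the attitude has one fixed value on $c^{\,r}$ and the opposite value on $c^{\,r'}$. A string program therefore has the following operation.

> *Cut.* Suppose $u=u_0\sigma u_1$, where $\sigma$ has length $|S|$, and its letters display their positions in $\sigma$ and occur nowhere else. Then one query distinguishes the letters of $u_0$ from those of $u_1$.

The query sends $\sigma$ to $S$ and every other letter to $\{c\}$.

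Take a deterministic Turing machine that stays within $2^D$ cells, where $D=2^n$ and $n$ is polynomial in the input length. For $1\le h\le D$, let $\sigma_h$ be the block $(h,1)\cdots(h,|S|)$. Code tape segments by
$$\langle a\rangle=a,\qquad \langle W_0W_1\rangle=\langle W_0\rangle\,\sigma_h\,\langle W_1\rangle\quad\text{if }|W_0|=|W_1|=2^{h-1}.$$
For $h\ge1$, the code of a segment of length $2^h$ contains $\sigma_h$ exactly once.

The program walks through the complete binary tree whose leaves are the tape cells. A counter holds the height $h$ of the current node. Each letter also carries a tag, and we maintain the following invariant.

- The letters tagged $\mathsf{focus}$ are consecutive, and spell the code of the segment below the current node.
- For each $h'>h$, consider the child of the ancestor of height $h'$ that is not on the path to the current node. Its code is spelled by the letters tagged $(h',b)$, where $b$ records whether it is a left or right child.

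To *descend*, cut at the copy of $\sigma_h$ tagged $\mathsf{focus}$. Erase that block, retag the focus letters on the unwanted side $b$ with $(h,b)$, and decrease $h$.

To *ascend*, increase $h$ and test which tag $(h,b)$ occurs. One rewrite then lists the letters tagged neither $\mathsf{focus}$ nor $(h,b)$, the code of the left child, a new block $\sigma_h$, and the code of the right child. The last three parts are tagged $\mathsf{focus}$. Both operations preserve the invariant.

At a leaf, tests read the scanned symbol and a rewrite changes it. To move the head right, ascend until arriving from a left child, descend once to the right, and descend to the left until $h=0$. Moving left is symmetric.

The blank tape is built from one blank letter by performing $u:=u\,\sigma_h\,u$ for $h=1,\dots,D$. The program then descends to the leftmost leaf, writes the input, simulates the machine, and halts iff it accepts. Letters and counters have $O(n)$ bits, and the instructions only compare, copy, increment and decrement them. The program has polynomial size, so Lemma 2 gives hardness.

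Finally, a program that scans a tape needs only $O(n)$ atoms, and it takes different test branches on different tapes. The codes of the $2^{2^{2^n}}$ binary tapes are therefore pairwise dynamically inequivalent. ∎

### 5.3 Combining the complexity results

**Theorem 2 (Trichotomy).** *Let $\mathcal A$ be a finite set of attitudes definable from knowledge and standard safe belief. Exactly one row of the following table applies to the single-agent problem $\mathrm{Plan}(\mathcal A)$. Each row occurs, and it is decidable which row applies.*

| Attitudes in $\mathcal A$ | $\mathrm{Plan}(\mathcal A)$ | Inequivalent states over $n$ atoms |
|---|---|---|
| none splits | EXPSPACE-complete | $2^{2^{\Theta(n)}}$ |
| one splits, all are blind | 2EXPSPACE-complete | $2^{2^{2^{\Theta(n)}}}$ |
| one is not blind | undecidable | infinitely many, for large $n$ |

*Proof.* The rows follow from Proposition 4, Propositions 5 and 6, and Proposition 3, respectively. By Examples 1 and 2, they are realised by strong belief, interval belief and standard safe belief.

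Büchi's translation from formulas to morphisms is effective, so blindness is decidable by Lemma 3. Splitting is decidable by the same shortening argument, applied to the three pieces around the layers of the two separated worlds. ∎

## 6 Comparison and applications

**Bisimulation.** The contrast between the finite state space of [3] and the infinite one of Demey [11] is drawn in [3, Section 6]. An infinite state space does not by itself imply undecidability. Theorem 1 shows that here it does, for every extension by finitely many regular attitudes. It also shows that there is a largest class of regular attitudes that may be added, namely the blind ones.

The two changes of semantics in [3] turn out to play different roles. Standard safe belief destroys decidability, whereas the standard degrees of belief preserve it. Theorem 2 also gives the autobisimulation of [3] a computational meaning. A safe-definable attitude keeps planning in EXPSPACE exactly when it never separates bisimilar worlds of one model. It may still distinguish bisimilar models, as strong belief does.

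**Planning.** Decidability for one S5 agent is due to Bolander and Andersen [7], and planning on plausibility models to Andersen, Bolander and Jensen [4]. The closest undecidability result is that of Aucher and Bolander [5] for one S4 agent under ordinary product update. Proposition 1 is an analogue for total preorders and action-priority update. Later work varies the depth of preconditions and postconditions [8, 1] or the axioms for knowledge [10]. To our knowledge, planning has not previously been classified by the available doxastic modalities. The EXPSPACE lower bound in Proposition 4 is familiar from conformant and knowledge-based planning [12, 15], and is included for completeness.

**Techniques.** Finding repeated idempotents by Ramsey's theorem is standard in automata theory. The code in Case 2 of Proposition 3 builds on the ruler and paperfolding sequences [2]. The greedy cutting in Proposition 5 is Hébrard's arch factorisation [13], and the tree walk in Proposition 6 is Huet's zipper [14].

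**Scope.** Our plans are sequential, and all lower bounds except Proposition 1 use postconditions. We have not classified conditional planning or planning without postconditions. For blind regular attitudes that are not safe-definable, we prove decidability but do not determine the exact complexity.
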